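# Online Portfolio Selection with Noisy Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

A realistic ranking model is only slightly better than chance. We determine what such a model is worth when returns are arbitrary. With $m$ assets and $n$ periods, the minimax regret against the best constant-rebalanced portfolio is $\frac{m-1}{2}\log n+O(1)$ without forecasts. If a forecast orders each pair of assets correctly with probability $p\in(\frac12,1)$, we prove that it becomes $(m-1)\log\log n+O(1)$, and we nearly identify the constant term. A near-linear-time algorithm also attains doubly logarithmic regret.

We then classify all noisy channels that report on the next ranking. Each has regret $\lambda\log n+O(\log\log n)$, where $\lambda$ is a rational number given by a determinant maximization. The coefficient vanishes exactly when the channel distinguishes every pair of assets. Noisy forecasts of the winner alone have $\lambda=\frac{m-2}{2}$, however accurate they are, and one three-asset channel has $\lambda=\frac34$. All these rates are compatible with never falling below the value line, whatever the forecasts.

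## 1 Introduction

An investor who rebalances every period may consult a model that ranks the assets by their next return. Such rankings are often wrong, and the market need not follow any statistical law. Past returns help to locate a good portfolio, while the ranking suggests how to depart from it. We study how much the second kind of information reduces the cost of learning from the first.

**Literature review.** Kelly [5] and Barron and Cover [6] relate the value of side information to mutual information when the market distribution is known. In an equilibrium model with two assets, Merton [7] shows that a timing forecast has value when its two conditional accuracies sum to more than one. Without a market model, universal portfolios [2] compete with the best constant-rebalanced portfolio (BCRP), and the optimal regret is $\frac{m-1}{2}\log n+O(1)$ [4]. Their extension to side information [3] pays this amount for every state, and the bound does not involve the accuracy of the signal.

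Zhang, Zhao and Zomaya [1] brought ranking forecasts into this setting. Their algorithm, RAM, always dominates the value line index, and it earns a $1/m$ fraction of the clairvoyant wealth when the rankings are perfect. Their simulations show large gains already at 53% accuracy, but their analysis gives no comparison with the BCRP in that regime. Later work [11] protects capital while choosing among three overlays of an untrusted signal.

The closest theory concerns comparison hints in online learning. Exact comparisons give horizon-free regret for linear losses and for convex losses with bounded derivatives [8]. Occasional best-action queries also reduce regret [9]. Di Gregorio et al. [10] allow noisy comparisons of any two chosen points. With a comparison in every round, they obtain $O(m\log n/(2p-1))$ for bounded convex losses. Portfolio losses are unbounded, a ranking compares only individual assets, and logarithmic regret is already available for free. This leaves the question:

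> *How much of the cost of universality does an imperfect ranking forecast remove?*

**Problem statement.** There are $m\ge2$ assets and $n$ periods. In period $i$ the market, knowing the past, chooses three things: returns $\mathbf x(i)\in\mathbb R_{\ge0}^m\setminus\{0\}$, a ranking $\pi(i)$ that sorts them from best to worst, and an admissible law for a signal $y(i)$ in a finite set $Y$. The investor sees $y(i)$ and chooses $\mathbf b(i)\in\Delta^{m-1}$. Then $\mathbf x(i)$ and $\pi(i)$ are revealed. The investor's wealth, the BCRP wealth and the value line are

$$S_n=\prod_i\mathbf b(i)\cdot\mathbf x(i),\qquad S_n^*=\max_{u\in\Delta^{m-1}}\prod_i u\cdot\mathbf x(i),\qquad S_n^{\rm GM}=\prod_{i,j}x_j(i)^{1/m}.$$

An *oracle* specifies the admissible laws. We consider two kinds.

- **Pairwise oracle $(G,p)$.** Here $G$ is a graph on $[m]$ and $\frac12<p<1$. The signal is a ranking. For each edge $jk$ with $x_j>x_k$, it places $j$ above $k$ with probability at least $p$. Errors may be correlated in any way. We write $\tau=2p-1$.
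- **Noisy channel $W$.** The signal has law $W_{\pi(i)}$, where $W_\pi(y)>0$ for all $\pi$ and $y$.

The minimax regret of an oracle is

$$R_n=\inf_{\text{investor}}\ \sup_{\text{market}}\ \mathbb E\log(S_n^*/S_n).$$

Zero returns are only a convenience. Our lower bounds use finite trees of outcomes, so by compactness of the investor's choices they persist when zeros are replaced by $\delta\downarrow0$. We write $v(T)=\sum_{j\in T}v_j$. Outside Section 2.1 and its summary below, implied constants may depend on $m$ and the oracle, and $n$ is large.

**Our contribution.**

1. **Pairwise accuracy (Theorem 2.3).** For the complete graph, $R_n=(m-1)\log\log n+O(1)$. Any edge over chance therefore turns the polynomial cost of universality into a polylogarithmic one, and no fixed $p<1$ makes it bounded. At $p=0.53$, our upper and lower bounds differ asymptotically by less than $0.008$. For every graph $G$ we determine both the $\log n$ and the $\log\log n$ coefficient.
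2. **Every noisy channel (Theorem 2.4).** We determine the leading term of $R_n$ for all $W$. It is either $(m-1)\log\log n$ or $\lambda\log n$ with rational $\lambda\ge\frac12$.
3. **A fast and safe algorithm (Theorem 2.1).** For fixed $p$, doubly logarithmic regret is attainable in $O(m\log(mn))$ time per period. The guarantee $S_n\ge S_n^{\rm GM}$ of [1] can be added to any of our strategies for an extra $\log m$ in regret.

## 2 Portfolio with noisy rankings

**Matching weights to ranks.** Let returns alternate between $(2,\frac12)$ and $(\frac12,2)$, and let each forecast be right independently with probability $p$. RAM's wealth is $(2^X+2^{-X})/2$, where $X$ is a reflected random walk with drift $\tau$. Its growth rate is $\tau\log2$, while the BCRP grows at rate $\log\frac54$. Thus RAM has linear regret for $p\le0.66$.

**Tilting by pairs.** A gentler response is to draw two assets from a base portfolio and favor the one predicted to be better, as in [8, 10]. The gain is proportional to the dispersion of returns. To use it, we need a base portfolio whose regret can almost entirely be charged to that same dispersion.

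### 2.1 Borda-tilted portfolio

Let $s_{jk}=1$ if the forecast places $j$ above $k$, with $s_{kj}=-s_{jk}$ and $s_{jj}=0$. Fix $0<\theta\le\frac12$ and put $\eta=\theta^2/32$. Let $Z$ consist of $1,(1+\eta)^{-1},(1+\eta)^{-2},\dots$, ending with the first value at most $1/(2mn)$. Define

$$\phi(t)=\begin{cases}t,&t\le1,\\1+\log t,&t>1,\end{cases}\qquad \psi(z,r)=\phi(zr)-z+\eta z(1-r)_+ .$$

> **Algorithm 1** Borda-tilted portfolio
>
> Initialize $w_j(z)=1$ for $j\in[m]$ and $z\in Z$. In each period:
> 1. Set $\bar z_j=\sum_z zw_j(z)/\sum_z w_j(z)$ and $q_j=\bar z_j/\sum_k\bar z_k$.
> 2. Receive the ranking and play $b_j=q_j\big(1+\theta\sum_k s_{jk}q_k\big)$.
> 3. Receive $\mathbf x$. Set $r=\mathbf x/(q\cdot\mathbf x)$ and $g=\sum_{j<k}q_jq_k|r_j-r_k|$.
> 4. Multiply each $w_j(z)$ by $\exp\big(\eta\psi(z,r_j)-16\eta^2gz\big)$.

Antisymmetry of $s$ makes $\mathbf b$ a portfolio. With sorting and prefix sums, a period takes $O(m|Z|)$ operations, where $|Z|=O(\theta^{-2}\log(mn))$.

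To measure forecast quality, put $h=\sum_{j<k}q_jq_ks_{jk}(r_j-r_k)$, so that $|h|\le g\le1$. The total dispersion is $\Gamma_n=\sum_i g(i)$. The ratio $\tau_n=\sum_i h(i)/\Gamma_n$, taken as zero if $\Gamma_n=0$, is a weighted Kendall correlation between forecasts and returns.

**Why the algorithm works.** The function $\phi$ splits the portfolio problem into $m$ scalar problems, each of which only has to find its scale among $|Z|$ candidates. Normalizing their outputs cancels the first-order terms, as in regret matching [14]. The remaining error is a small multiple of $\Gamma_n$, and the tilt pays for it.

**Theorem 2.1.**

1. *For arbitrary returns and rankings, Algorithm 1 satisfies*
$$\log S_n\ge\log S_n^*+\theta(\tau_n-2\theta)\Gamma_n-\frac{32m}{\theta^2}\log|Z|-1.$$
2. *For the pairwise oracle on the complete graph $K_m$, the choice $\theta=\tau/4$ gives*
$$\mathbb E\log\frac{S_n^*}{S_n}\le O\!\left(\frac m{\tau^2}\log\frac{2\log(mn)}{\tau}\right)-\frac{\tau^2}{8}\,\mathbb E\,\Gamma_n .$$
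3. *Any strategy with wealth $S_n$ can be converted into one whose wealth is at least $\max\{S_n^{\rm GM},S_n/m\}$ on every path.*

*Proof.* We first show that, for $0\le z\le1$ and $r\ge0$,

$$e^{\eta\psi(z,r)}\le1+\eta z(r-1)+2\eta^2z|r-1|. \tag{1}$$

For $r\le1$ we have $\psi=(1-\eta)z(r-1)$, and (1) follows from $e^t\le1+t+t^2/2$ for $t\le0$. For $r\ge1$, the left side starts at $1$ and has derivative in $r$ at most $\eta ze^\eta\le\eta z(1+2\eta)$.

Since $e^{\eta\psi}\ge\frac12$ and $e^{-16\eta^2gz}\le1-8\eta^2gz$, the multiplier in step 4 is at most $e^{\eta\psi}-4\eta^2gz$. Hence the potential $\Psi=\sum_j\log\sum_z w_j(z)$ increases by at most

$$\Big(\sum_k\bar z_k\Big)\sum_jq_j\big[\eta(r_j-1)+2\eta^2|r_j-1|-4\eta^2g\big]\le0.$$

Here we used $q\cdot r=1$ and $\sum_jq_j|r_j-1|\le2g$. Therefore $\Psi\le m\log|Z|$ throughout.

Let $u$ be the BCRP and round each $u_j$ up to $z_j\in Z$. Then $\sum_jz_j\le2$, and

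$$\phi(u_jr_j)-u_j\le\psi(z_j,r_j)+\frac1{2mn}.$$

This is immediate if $z_j$ is the smallest grid point. Otherwise $z_j-u_j\le\eta z_j$, and the derivative of $z\mapsto\phi(zr_j)-z$ on $[0,1]$ is at least $-(1-r_j)_+$.

The function $\phi$ is subadditive and $\phi(t)\ge1+\log t$, so $\log(u\cdot r)\le\sum_j[\phi(u_jr_j)-u_j]$. Using $\Psi\ge\sum_j\log w_j(z_j)$, we obtain

$$\sum_i\log\frac{u\cdot\mathbf x(i)}{q(i)\cdot\mathbf x(i)}\le\frac m\eta\log|Z|+1+\theta^2\Gamma_n .$$

Finally, $\log(\mathbf b\cdot r)=\log(1+\theta h)\ge\theta h-\theta^2g$. This proves claim 1. Claim 2 follows because the conditional mean of $h(i)$ is at least $\tau g(i)$.

For claim 3 we adapt the AM–GM argument of [1]. Open $m$ equal accounts, and let them play the $m$ cyclic shifts of $\mathbf b(i)$. Since $\mathbf b\cdot\mathbf x\ge\prod_jx_j^{b_j}$, the product of their returns in each period is at least $\prod_jx_j$. Their total wealth is therefore at least $S_n^{\rm GM}$, and the unshifted account holds $S_n/m$. □

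The conversion in claim 3 uses circular convolutions, so it takes $O(m\log m)$ time. Splitting capital equally among the result, RAM and Cover's portfolio preserves the value line and retains a third of each one's wealth.

### 2.2 Minimax regret under pairwise accuracy

A *rule* is a map $B:Y\to\Delta^{m-1}$. Its *guaranteed wealth* is

$$\Phi(B)=\prod_if_i(B),\qquad f_i(B)=\inf\exp\mathbb E_y\log\big(B(y)\cdot\mathbf x(i)\big),$$

where the infimum is over the laws admissible in period $i$. Note that $\Phi$ depends only on the returns and their rankings.

**Lemma 2.2.** *For every prior $\nu$ on rules, some strategy satisfies $\mathbb E\log S_n\ge\mathbb E\log\int\Phi\,d\nu$ against every market.*

*Proof.* Normalize $\max_jx_j(i)=1$. Let $d\nu_i\propto f_1\cdots f_{i-1}\,d\nu$, and play $\int B(y)\,d\nu_i$. Jensen's inequality gives

$$\log\int B(y)\cdot\mathbf x(i)\,d\nu_i\ge\log\int f_i\,d\nu_i+\int\log\frac{B(y)\cdot\mathbf x(i)}{f_i(B)}\,d\nu_{i+1}.$$

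The last term has nonnegative conditional mean, and the first term on the right telescopes over $i$. □

In particular, suppose a list of $M$ rules always contains one with $\log\Phi\ge\log S_n^*-O(1)$. Then $R_n\le\log M+O(1)$.

We build such lists by perturbing the BCRP $u$. Put $r(i)=\mathbf x(i)/(u\cdot\mathbf x(i))$ and $A=\{j:u_j\ge1/n\}$. Optimality of $u$ gives

$$\sum_ir_j(i)=n\qquad(j\in A). \tag{2}$$

Let $u^\circ$ be $u$ with all mass outside $A$ moved to the heaviest asset. Let $H_A$ be the space of vectors that are supported on $A$ and sum to zero. Given $v_y\in H_A$ with $|v_{y,j}|\le u_j/2$, consider the rule $B(y)\propto u^\circ+v_y+\mathbf 1_{A^c}/n$. It dominates $(u+v_y)/(1+m/n)$ coordinatewise, so

$$\log\frac{\Phi(B)}{S_n^*}\ge-m+\sum_i\inf\mathbb E_y\big[v_y\cdot r(i)-(v_y\cdot r(i))^2\big]. \tag{3}$$

Let $\alpha$ be the independence number of $G$. Let $\beta$ be the largest size of a vertex set that induces $\alpha$ connected components. Finally, put

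$$D=\tau\log\frac p{1-p},\qquad \kappa_p=\max_{N\in\{1,2,\dots\}}\frac{N^Ne^{-(1+D)N}}{(N-1)!}.$$

**Theorem 2.3.** *For the pairwise oracle $(G,p)$:*

1. *For every graph,*
$$R_n=\frac{\alpha-1}2\log n+(\beta-\alpha)\log\log n+O(1).$$
2. *For the complete graph,*
$$-D-o(1)\le R_n-(m-1)\log(\kappa_p\log n)-\log m\le o(1).$$

As $p\downarrow\frac12$, we have $D\sim2\tau^2$ and $\kappa_p\sim1/(\tau\sqrt{8\pi e})$.

*Proof.* The upper bound in claim 1 uses only the following property. Each edge has a function $s_{jk}=-s_{kj}:Y\to[-1,1]$ such that

$$\mathbb E\,s_{jk}(y)\ge\tau\quad\text{whenever }x_j>x_k. \tag{4}$$

*Step 1: rounding the BCRP.* Order $A$ by decreasing $u_j$ and call its first asset $a$. Put

$$L=\lceil\log_2n\rceil,\qquad \ell_j=\lceil\log_2(1/u_j)\rceil,\qquad A_\ell=\{j\in A:\ell_j\le\ell\}.$$

We call $A$, its order and its levels $\ell_j$ the *pattern* of $u$.

For $j\in A\setminus\{a\}$, let $\bar\ell_j$ be the least $\ell\in[\ell_j,L]$ at which $j$ is connected in $G[A_\ell]$ to an earlier asset. Choose such an asset as its parent $k(j)$. If there is no such level, put $\bar\ell_j=L+1$ and $k(j)=a$. This pairing is the elder rule of persistent homology [15].

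We have $u^\circ=e_a+\sum_jc_j(e_j-e_{k(j)})$, where $c_j\le2m\,2^{-\ell_j}$ is the mass of the subtree at $j$. Round $c_j$ down to a multiple of $\rho\,2^{-(\ell_j+\bar\ell_j)/2}$, with $\rho=\tau/(8m^2)$, and call the resulting vector $u^\circ+v$. With $\theta=\tau/(8m)$ and $w_{jk}=2^{-\max(\ell_j,\ell_k)}$, set

$$v_y=v+\theta\sum_{jk\in G[A]}w_{jk}s_{jk}(y)(e_j-e_k).$$

Then $|v_{y,j}|\le m(\rho+\theta)u_j\le u_j/2$, so (3) applies.

Fix a period and let $g=\sum_{jk\in G[A]}w_{jk}|r_j-r_k|\le m$. Since $2^{-\ell_j}|r_j-r_{k(j)}|\le1$, Cauchy–Schwarz gives

$$(v\cdot r)^2\le m\rho^2\sum_j2^{-\bar\ell_j}|r_j-r_{k(j)}|\le m^2\rho^2g+\frac{m\rho^2}n\sum_j(r_j+r_{k(j)}).$$

For the second inequality, if $\bar\ell_j\le L$ then a path whose edges have weight at least $2^{-\bar\ell_j}$ joins $j$ to $k(j)$. Otherwise $2^{-\bar\ell_j}\le1/n$.

By (4), the summand in (3) is at least

$$v\cdot r+(\theta\tau-2m\theta^2-2m^2\rho^2)\,g-\frac{2m\rho^2}n\sum_j(r_j+r_{k(j)}).$$

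The coefficient of $g$ is positive. Summing over periods and using (2) gives $\log\Phi(B)\ge\log S_n^*-m-1$.

*Step 2: counting rules.* A pattern produces $O\big(\prod_j2^{(\bar\ell_j-\ell_j)/2}\big)$ rules. The assets $j\ne a$ with $\ell_j\le\ell<\bar\ell_j$ are exactly the first assets of the components of $G[A_\ell]$ that do not contain $a$. Hence

$$\sum_j(\bar\ell_j-\ell_j)=\sum_{\ell=0}^L\big(\operatorname{comp}(A_\ell)-1\big)_+,$$

where $\operatorname{comp}$ counts connected components.

Group patterns by their order and by the chain of distinct sets among $A_0\subseteq\dots\subseteq A_L$. There are $O(1)$ groups. Within a group, a pattern is determined by how many levels each set lasts.

- The empty set lasts $O(1)$ levels, because $u_a\ge1/m$.
- A nonempty set with fewer than $\alpha$ components that lasts $t$ levels reduces the count by a factor of at least $2^{t/2}$, relative to $2^{(\alpha-1)(L+1)/2}$. These factors are summable over $t$.
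- At most $\beta-\alpha+1$ sets of the chain have $\alpha$ components. Since all durations sum to $L+1$, theirs can be chosen in $O(L^{\beta-\alpha})$ ways.

There are thus $O(n^{(\alpha-1)/2}L^{\beta-\alpha})$ rules, which proves the upper bound in claim 1. The upper bound in claim 2 is Lemma A.1.

*Step 3: the hard market.* We use normalized maximum likelihood [12]. Suppose a string $\mathbf z$ is drawn from a prefix-free set with probability $\mathrm{ML}(\mathbf z)/C$. Suppose that a comparator earns $\mathrm{ML}(\mathbf z)$, and that each return of the investor is a subprobability evaluated at the next symbol. By Gibbs' inequality, the expected regret over these periods is at least

$$\log C-\sum_iI\big(z_i;y(i)\mid\text{past}\big). \tag{5}$$

Choose $\beta$ assets that induce components $T_1,\dots,T_\alpha$, and pick a representative in each component. The market has a race followed by jackpot blocks. Unused periods have $\mathbf x=\mathbf 1$.

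*The race* lasts $\lfloor n/2\rfloor$ periods, with $\mathbf x=\mathbf 1_{T_z}$. The forecast is one fixed ranking that puts the chosen assets first. It is correct on every edge and carries no information. Use the strings in which every frequency is at least $1/(2\alpha)$, with $\mathrm{ML}$ the maximum multinomial likelihood. Stirling's formula gives $C=\Theta(n^{(\alpha-1)/2})$.

*A jackpot block* is run independently for each of the $\beta-\alpha$ chosen assets $j$ that are not representatives. Symbol $1$ means $\mathbf x=e_j$, and symbol $0$ means $\mathbf x=\mathbf 1-e_j$. The forecast places $j$ first or last, correctly with probability $p$, and keeps the other assets in a fixed order.

Fix $N\ge1$. Use the strings that end at their $N$-th one and have length $t\in[\log n,\,n/(2m)]$, with $\mathrm{ML}=(N/t)^N(1-N/t)^{t-N}$. Then

$$C=\sum_t\binom{t-1}{N-1}\Big(\frac Nt\Big)^N\Big(1-\frac Nt\Big)^{t-N}=(1+o(1))\frac{N^Ne^{-N}}{(N-1)!}\log n .$$

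Let $P_0,P_1$ be the signal laws for the two symbols. Using $P_0$ as a reference law bounds each period's information by $\Pr(z_i=1\mid\text{past})\,\mathrm{KL}(P_1\|P_0)$. Here $\mathrm{KL}(P_1\|P_0)=D$, so the whole block carries at most $ND$.

One portfolio attains all these likelihoods at once. Give $j$ the weight $N/t$ from its block, and give each representative its component's race frequency minus the other weights in that component. These weights are nonnegative for large $n$. Adding (5) over the race and the blocks proves claim 1.

For claim 2, take $N$ attaining $\kappa_p$. Choose the single representative $a$ uniformly, and begin with one period of $\mathbf x=e_a$. Put $\Lambda=p/(1-p)$. In that period the forecast sorts independent scores on $[0,1]$, with density $\Lambda t^{\Lambda-1}$ for $a$ and uniform density for the others. Each comparison with $a$ is then right with probability $p$. Moreover,

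$$I(a;y)\le\log\Lambda-1+1/\Lambda\le D,$$

where the last step uses $2\log\Lambda\le\Lambda-1/\Lambda$. The comparator earns $1-o(1)$ in this period, so the regret increases by at least $\log m-D-o(1)$. □

The proof explains the doubly logarithmic term. The forecast pays for learning a weight precisely once its order of magnitude is known. It cannot pay for learning which of the roughly $\log n$ orders of magnitude is the right one.

### 2.3 Arbitrary noisy channels

For a general channel, the market seeks returns that make the BCRP expensive to learn while keeping the signal unprofitable. We express this as a finite-dimensional problem.

A *scenario* $\omega=(\pi,T)$ is a ranking together with the set $T$ of assets in one of its nonempty prefixes. It represents the return vector $\mathbf 1_T$. An *$n$-design* consists of:

- a set $A$ and a portfolio $u$ supported on $A$, with $u_j\ge1/n$ for $j\in A$;
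- masses $\mu_\omega\ge0$ on scenarios that meet $A$, such that $\sum_{\omega:\,j\in T}\mu_\omega$ is the same for all $j\in A$ and is at most $n$.

For $v\in H_A$, define

$$F_0(v)=\sum_{j\in A}\frac{v_j^2}{u_j^2},\qquad F(v)=F_0(v)+\sum_\omega\mu_\omega\frac{v(T)^2}{u(T)},\qquad d_y(v)=\sum_\omega\mu_\omega W_\pi(y)\,v(T).$$

The form $F$ is a regularized Fisher information, and $d_y(v)$ is the drift of trade $v$ on signal $y$. Note that $\sum_yd_y=0$. Call the design *hidden* if $d_y(v)^2\le F(v)$ for all $y$ and $v$, and put

$$V(n)=\sup\Big\{\frac{\det F}{\det F_0}:\ \text{hidden }n\text{-designs}\Big\},$$

with ratio $1$ when $|A|=1$. Since $v(T)^2/u(T)\le\sum_{j\in T\cap A}v_j^2/u_j$, we have $1\le V(n)\le(1+n)^{m-1}$.

We say that $W$ *distinguishes* $j$ and $k$ if the convex hulls of $\{W_\pi:j\text{ above }k\}$ and $\{W_\pi:k\text{ above }j\}$ are disjoint.

**Theorem 2.4.** *For every noisy channel $W$, the limit $\lambda=\lim_n\frac{\log V(n)}{2\log n}$ exists and is rational, and*

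$$\lambda\log n-O(1)\le R_n\le\lambda\log n+O(\log\log n).$$

*If $W$ distinguishes every pair, then $R_n=(m-1)\log\log n+O(1)$. Otherwise $\lambda\ge\frac12$.*

*Proof.* We use two standard facts [16]. Suprema over semialgebraic families are semialgebraic, and a positive semialgebraic function on a half-line is asymptotic to a positive multiple of a rational power. Thus $V(n)\sim cn^{2\lambda}$ with $\lambda\in\mathbb Q$. It remains to compare $R_n$ with $\frac12\log V(n)$.

*Step 1: upper bound.* Use the notation of (2) and (3). Write $r(i)=\sum_T\zeta_T(i)\mathbf 1_T$ over the prefixes of $\pi(i)$, with $\zeta_T(i)\ge0$. For $T$ meeting $A$, put $\mu_{(\pi,T)}=\sum_{i:\pi(i)=\pi}\zeta_T(i)$.

By (2), $(A,u^\circ,\mu/\gamma)$ is an $n$-design for every $\gamma\ge1$, and it is hidden for large $\gamma$. Take the least $\gamma\ge1$ for which it is hidden. Let $F$ and $d_y$ refer to that design, and write $\|v\|=\sqrt{F(v)}$.

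For $n\ge m^2$ we have $u^\circ\le2u$. Cauchy–Schwarz then gives $(v\cdot r)^2\le2\sum_T\zeta_Tv(T)^2/u^\circ(T)$, summed over the prefixes that meet $A$. So whenever all $\|v_y\|\le\frac14$, inequality (3) yields

$$\log\frac{\Phi(B)}{S_n^*}\ge-m+\gamma\sum_y\big[d_y(v_y)-2\|v_y\|^2\big]. \tag{6}$$

Let $\delta=1/(32|Y|)$, and suppose we have a $\delta$-net of the unit ball around $u^\circ$. Choose a net point $u^\circ+v$ with $\|v\|\le\delta$. If $\gamma=1$, take $v_y=v$ for all $y$. Then (6) is at least $-m-1$.

If $\gamma>1$, minimality gives $y_0$ and $v^*$ with $d_{y_0}(v^*)=\|v^*\|=1$. Choose a second net point $u^\circ+v'$ with $\|v'-3\delta v^*\|\le\delta$. Use $v'$ on signal $y_0$ and $v$ on every other signal. Then

$$\sum_yd_y(v_y)=d_{y_0}(v'-v)\ge\delta,\qquad 2\sum_y\|v_y\|^2\le32|Y|\delta^2=\delta,$$

so (6) is at least $-m$.

To construct the nets, classify hidden designs by $A$ and by the dyadic intervals containing each $u_j$ and each $\max(\mu_\omega,1)$. There are $(\log n)^{O(1)}$ classes. Within a class, the forms $F$ agree up to constant factors, as do the forms $F_0$, and all the unit balls lie in one $F_0$-ball of constant radius.

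Take a maximal separated subset of that ball in the norm of one design of the class, with separation a small constant. Since $F\ge F_0$, comparison of volumes shows that it has $O(\sqrt{V(n)})$ points, each with $O(1)$ others within unit distance. Hence $\sqrt{V(n)}\,(\log n)^{O(1)}$ rules suffice.

*Step 2: a market built from a design.* Fix a hidden design with $|A|\ge2$; a design with $|A|=1$ only requires the trivial bound $R_n\ge0$. Let $w_0=\min_{\pi,y}W_\pi(y)$, and let $C_1\ll C_2$ be constants chosen below.

For each $j\in A$, add two scenarios with sets $\{j\}$ and $A\setminus\{j\}$, each of mass $C_1/u_j$. Then add a scenario with set $A$, so that every asset of $A$ has total mass exactly $C_2n$. Treat added scenarios as distinct from the original ones, and call the new masses $\hat\mu$. For each portfolio $q$ on $A$,

$$P_q(\omega)=\hat\mu_\omega\,q(T)/(C_2n)$$

is a probability distribution.

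Draw $q$ uniformly from $\mathcal B=\{u+v:v\in H_A,\ F_0(v)\le\frac14\}$, on which $\frac12\le q_j/u_j\le\frac32$. Then draw $n$ scenarios independently from $P_q$. Revealing each scenario after its period only helps the investor.

Since $P_q$ is linear in $q$, the conditional law of scenario $i$ is $P_{\bar q(i)}$, where $\bar q(i)\in\mathcal B$ is the posterior mean. Therefore

$$\sum_i\mathbb E\log\frac{q\cdot\mathbf x(i)}{\bar q(i)\cdot\mathbf x(i)}=I(q;\text{scenarios})\ge\frac12\log\frac{\det F}{\det F_0}-O(1). \tag{7}$$

The inequality is a uniform version of a classical redundancy estimate [13]. To prove it, let $n_\omega$ count the occurrences of an original scenario of positive mass. Then $C_2n_\omega/\mu_\omega$ has mean $q(T)$ and variance at most $C_2q(T)/\mu_\omega$. Least squares over $\mathcal B$ with weights $\mu_\omega/u(T)$ therefore gives an estimator with $\mathbb EF(\hat q-q)=O(1)$. By the Gaussian maximum-entropy bound, the conditional entropy of $q$ is at most $-\frac12\log\det F+O(1)$. Its prior entropy is $-\frac12\log\det F_0+O(1)$, and (7) follows.

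*Step 3: the signal gains only a constant.* We claim that, uniformly over $q\in\mathcal B$, signals $y$ and portfolios $\mathbf b$,

$$\sum_\omega\hat\mu_\omega W_\pi(y)\,q(T)\log\frac{\mathbf b(T)}{q(T)}\le O(1). \tag{8}$$

Given (8), the investor gains $O(1/n)$ per period over $\bar q(i)$ in expectation. Then (7) proves $R_n\ge\frac12\log V(n)-O(1)$.

Suppose first that $\mathbf b$ has mass $t$ outside $A$. Replace it by the portfolio on $A$ with weights proportional to $b_j+t$. Each logarithm in (8) decreases by at most $mt$, and that of the added scenario $A$ increases by at least $t$. The other scenarios have total mass at most $m(1+mC_1)n$. For $C_2$ large in terms of $C_1$, $m$ and $w_0$, the replacement does not decrease the sum.

We may therefore take $\mathbf b=q+v$ with $v\in H_A$. Put $\xi_j=v_j/q_j$, $z_\omega=v(T)/q(T)$ and $N_\omega=\mu_\omega q(T)$. Use $\log(1+z)\le z-\frac14\min(z^2,|z|)$ and $d_y(v)\le\sqrt{F(v)}$. The original scenarios contribute at most

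$$2\|\xi\|_1+\sum_\omega\Big[2\sqrt{N_\omega}\,|z_\omega|-\frac{w_0}4N_\omega\min(z_\omega^2,|z_\omega|)\Big].$$

A bracket is at most $4/w_0$ if $\sqrt{N_\omega}\ge8/w_0$. Otherwise it is at most $16\|\xi\|_1/w_0$, because $|z_\omega|\le\|\xi\|_1$. The total is thus at most $C_0(1+\|\xi\|_1)$, where $C_0$ depends only on $m$ and $w_0$.

For some $w',w''\in[w_0,1]$, the pair of scenarios added for $j$ contributes at most

$$C_1\frac{q_j}{u_j}\big[w'\log(1+\xi_j)-w''\xi_j\big]\le O(C_1)-\frac{C_1w_0}4|\xi_j|.$$

The added scenario $A$ contributes zero. Taking $C_1=4C_0/w_0$ proves (8).

*Step 4: the dichotomy.* If every pair is distinguished, separating hyperplanes give functions that satisfy (4) on $K_m$ for some $\tau>0$. Steps 1 and 2 of Theorem 2.3 give the upper bound $(m-1)\log\log n+O(1)$. Its jackpot blocks give the matching lower bound, because $\mathrm{KL}(P_1\|P_0)$ is finite for a noisy channel.

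Otherwise, for some $j$ and $k$, a mixture of rankings with $j$ above $k$ has the same signal law as a mixture with $k$ above $j$. Take $A=\{j,k\}$ and uniform $u$. Spread mass $n$ according to each mixture, ending every prefix at the higher of the two assets. Then $d_y=0$ and $V(n)=\Omega(n)$, so $\lambda\ge\frac12$. □

## 3 Case studies

Table 1 applies the theorems to several forecasters. The synthetic oracle $\mathcal D_p$ of [1] reports the true ranking with probability $\tau$ and a uniform ranking otherwise. It orders every pair correctly with probability $p$, so it distinguishes every pair.

**Table 1:** Minimax regret. The first four rows hold up to $O(1)$ and the last two up to $O(\log\log n)$.

| Forecast | Minimax regret |
|---|---|
| None ($G$ empty) | $\frac{m-1}2\log n$ |
| Each asset against one benchmark ($G$ a star, $m\ge3$) | $\frac{m-2}2\log n$ |
| Rankings within $s$ sectors ($s$ disjoint cliques) | $\frac{s-1}2\log n+(m-s)\log\log n$ |
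| Full ranking ($G=K_m$, or $\mathcal D_p$ with $\frac12<p<1$) | $(m-1)\log\log n$ |
| Top $k$ assets | $\frac{m-k-1}2\log n$ |
| Three-asset channel of Proposition 3.2 | $\frac34\log n$ |

**Proposition 3.1.** *Let $1\le k<m$ and $0<\tau<1$. Suppose the channel reports the ordered top $k$ assets with probability $\tau$, and a uniformly random ordered list of $k$ assets otherwise. Then $\lambda=(m-k-1)/2$.*

*Proof.* Take $|A|=m-k$ and uniform $u$, and always rank the other assets first in a fixed order. Give mass $n$ to one scenario with set $A^c\cup\{j\}$ for each $j\in A$. Then $d_y=0$, so $V(n)=\Omega(n^{m-k-1})$.

Conversely, take a hidden design and number $A$ by decreasing weight. Let $M_j$ be the mass of the scenarios that split $[j]$. In the basis $u_j(e_j-e_1)$, $j\ge2$, we have $\det F_0\ge1$, and Hadamard's inequality gives

$$\det F\le\prod_{j\ge2}(2+u_jM_j).$$

Every factor is $O(n)$.

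If $j>m-k$, every list $y$ contains a member of $[j]$. Let $v_y$ be the unit vector of the first such member, minus the uniform portfolio on $[j]$. Uniformly random lists contribute zero drift, so

$$\tau M_j/m\le\sum_yd_y(v_y)\le|Y|\sqrt{m/u_j^2+M_j/u_j}.$$

Hence $u_jM_j=O(1)$ for these $j$, and $V(n)=O(n^{m-k-1})$. □

A forecast of the winner that is right 99% of the time therefore removes only one of the $m-1$ dimensions. A full ranking that is right on each pair 51% of the time removes all of them. The side-information baselines in [1] see only the top-ranked asset. For $m\ge3$, no strategy that uses only that signal can match the full ranking in worst-case regret.

The next example shows that $2\lambda$ need not count dimensions at all.

**Proposition 3.2.** *Let $m=3$. With probability $\frac12$ the channel reports a uniform ranking. Otherwise it reports the truth, except that $123$ and $231$ are each replaced by a fair choice between $132$ and $321$. Then $\lambda=\frac34$.*

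*Proof.* Note that $W_{123}=W_{231}=\frac12(W_{132}+W_{321})$. When $|A|=3$, every proper prefix has $v(T)=\pm v_j$ for some $j$. Thus $F=\sum_jc_jv_j^2$, with determinant $c_1c_2+c_1c_3+c_2c_3$ in the basis $e_1-e_3,\ e_2-e_3$.

For the lower bound, take uniform $u$, put $t=\sqrt n$, and use these masses:

| Scenario | $(123,\{1\})$ | $(231,\{2,3\})$ | $(123,\{1,2\})$ | $(132,\{1,3\})$ | $(321,\{3\})$ |
|---|---|---|---|---|---|
| Mass | $n/2$ | $n/2+t$ | $2t$ | $t$ | $t$ |

Every asset has total mass $n/2+3t$, and $d_y(v)=t\,(W_{132}(y)-W_{123}(y))\,v_1$. Since $F(v)\ge nv_1^2$, the design is hidden. Its determinant ratio is $\Omega(n^{3/2})$.

For the upper bound, designs with $|A|\le2$ have ratio $O(n)$. So let $|A|=3$, and let $s\le s'$ be the two smallest weights. The laws $W_{132},W_{321},W_{213},W_{312}$ are linearly independent. We can therefore fix vectors $v_y\in H_A$ whose means under these laws are, respectively,

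$$(6,-2,-4),\qquad(-6,4,2),\qquad(0,1,-1),\qquad(0,-1,1).$$

Their mean under $W_{123}=W_{231}$ is $(0,1,-1)$. For every ranking, the mean has a nonnegative sum on each prefix, and a sum of at least $1$ on each prefix that separates assets $2$ and $3$. The scenarios separating these two assets thus have mass at most $\sum_yd_y(v_y)=O(\sqrt{n/s})$.

Put $\tilde u_j=\min(u_j,1-u_j)$. It follows that $c_1=O(n/\tilde u_1)$ and $c_j=O(\sqrt{n/s}/\tilde u_j)$ for $j=2,3$. Also $\tilde u_j\tilde u_k\ge ss'$ for $j\ne k$, and $\det F_0\ge(ss')^{-2}$. The ratio is therefore $O(n^{3/2}\sqrt s\,s')=O(n^{3/2})$. □

In this market, about $\sqrt n$ informative periods are concealed by the fluctuations of $n$ uninformative ones. One direction is learned from $n$ observations and the other from $\sqrt n$, which gives $\frac12+\frac14$.

## 4 Conclusion

The worst-case value of a noisy ranking depends first on which comparisons it supports. A small edge on every pair reduces the minimax regret from $\frac{m-1}2\log n$ to $(m-1)\log\log n$, and greater accuracy short of perfection changes only the constant term. One undistinguished pair restores logarithmic regret. None of these gains requires giving up the value line.

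Our minimax strategies know the horizon and the oracle, and only Algorithm 1 is claimed to be efficient. The lower bounds use unbounded return ratios, as the classical one does [4], and we do not model transaction costs. It remains open to close the gap $D$ in Theorem 2.3 and to attain its leading constant efficiently.

## A Technical appendix

**Lemma A.1** (Sharp upper bound)**.** *For the pairwise oracle $(K_m,p)$, there is a prior $\nu$ such that, uniformly over return sequences,*

$$\int\Phi\,d\nu\ge\frac{(1-o(1))\,S_n^*}{m\,(\kappa_p\log n)^{m-1}}.$$

*Proof.* Put $L=\lceil\log_2n\rceil$, $\epsilon=2^{-\sqrt L}$ and $\Lambda=p/(1-p)$. Let $u$ be the BCRP.

*(1) Two weights are at least $\epsilon$.* On the complete graph, each pattern in the proof of Theorem 2.3 produces $O(1)$ rules. In the present case, one level is $O(1)$ and another is $O(\sqrt L)$, so $O(L^{m-3/2})$ rules suffice. Spread prior mass $L^{-1/4}$ uniformly over them. This gives $\int\Phi\,d\nu=\Omega(S_n^*/L^{m-5/4})$, which exceeds the claimed bound.

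*(2) The remaining prior.* Choose an asset $a$ uniformly. For $j\ne a$, choose $z_j$ independently. It equals zero with probability $L^{-1/2}$, and otherwise has density proportional to $1/z$ on $[1/(nL),\epsilon L]$. The logarithmic length of this interval is at most $\log n$. Use the rule

$$B_a(y)\propto1,\qquad B_j(y)\propto z_j\Lambda^{s_{ja}(y)}\quad(j\ne a).$$

If $x_j<x_a$, then $\mathbb E\Lambda^{s_{ja}}\le(1-p)\Lambda+p/\Lambda=1$. If $x_j>x_a$, then $\mathbb E\log B_j\ge\log z_j+D'$, where $D'=D-m\Lambda\epsilon L=D-o(1)$.

Decompose the returns as

$$\mathbf x=\sum_T\zeta_T\mathbf 1_T+\sum_{j\ne a}(x_j-x_a)_+e_j,$$

where $\zeta_T\ge0$ and $T$ ranges over the sets $\{j:x_j\ge c\}$ with $0<c\le x_a$. For such a set, $B(y)(T)\ge\exp(-\sum_{j\notin T}z_j\Lambda^{s_{ja}})$. Geometric means are superadditive, so

$$f_i(B)\ge\sum_T\zeta_T\exp\Big(-\sum_{j\notin T}z_j\Big)+\sum_{j\ne a}(x_j-x_a)_+\,z_je^{D'}.$$

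The return $u\cdot\mathbf x$ is at most the same expression with $z_j=u_j$ and $D'=0$.

*(3) Reduction to one coordinate.* Outside case (1), some asset $a$ has $u_j<\epsilon$ for all $j\ne a$. Selecting it costs the factor $m$. Expand both products over periods and compare them term by term, as in [3]. By independence of the $z_j$, it suffices to prove

$$e^{D'N}\,\mathbb E\big[z^Ne^{-zt}\big]\ge\frac{1-o(1)}{\kappa_p\log n}\,\max_{0\le w\le\epsilon}w^Ne^{-wt}, \tag{9}$$

uniformly over integers $0\le N,t\le n$.

For $N=0$, the atom at zero proves (9). For $N\ge1$, the maximizer is $w=\min(\epsilon,N/t)\in[1/n,\epsilon]$. Put $\xi=wt\le N$ and substitute $z=ws$. The left side of (9), divided by the maximum on the right, is at least

$$\frac{1-o(1)}{\log n}\,e^{D'N}J_L(N,\xi),\qquad J_L(N,\xi)=\int_{1/L}^Ls^{N-1}e^{-\xi(s-1)}\,ds .$$

Integrating over $[1,1+1/N]$ shows that $J_L\ge1/(eN)$. Since $D'\ge D/2$ for large $n$, this proves (9) for all $N$ above a constant $N_0(p)$.

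For each $N\le N_0$, the integral increases as $L\to\infty$ to

$$(N-1)!\,e^\xi\xi^{-N}\ge(N-1)!\,e^NN^{-N},$$

with an infinite limit at $\xi=0$. Apply Dini's theorem on $\xi\in[0,N]$ to the minimum of $J_L$ and the right-hand side. It gives, uniformly,

$$e^{D'N}J_L\ge(1-o(1))\frac{(N-1)!\,e^{(1+D)N}}{N^N}\ge\frac{1-o(1)}{\kappa_p}.$$

This proves (9) and the lemma. □
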